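# Pairwise comparisons and optimal transport beyond consistency: sharp stability and an entropy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunelli and Lorenzini proved that a pairwise comparison matrix is consistent exactly when its Sinkhorn scaling is uniform, and exactly when either scaling factor reproduces the judgments. We extend this characterization to all pairwise comparison matrices. The failure of each condition is bounded from both sides in terms of the most inconsistent triad, and the bounds are the best possible ones that do not depend on the order $n$. For every $n$ we also find the exact range of the determinant of the scaling, with all extremal matrices, and the exact range of Saaty's index for a given value of Koczkodaj's index. Finally, we show that the entropy-based index controls the worst triad precisely below an explicit threshold $\theta_n\sim\log 4/(n\log n)$, and we determine its extreme values up to absolute constants.

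## 1. Introduction

A decision maker who compares alternatives two at a time supplies redundant information, and the answers almost never agree perfectly. A characterization of consistency is therefore most useful when it says what happens away from the consistent case. Small contradictions should have a small effect on the output of a method, and large contradictions should remain visible in it.

For the eigenvector method of Saaty (1977), this question has received much attention. Aupetit and Genest (1993) bounded the Perron eigenvalue by the range of the entries. Bozóki and Rapcsák (2008) compared it with the inconsistency of the worst triad. Koczkodaj and Szwarc (2014) and Kułakowski (2015) obtained lower and upper estimates in terms of that triad.

Brunelli and Lorenzini (2026) recently connected pairwise comparisons with entropy-regularized optimal transport. Their main result characterizes consistency through Sinkhorn scaling, and it leads to a priority vector and an inconsistency index $I_H$. For inconsistent matrices the characterization says only that certain equalities fail, and beyond order three they compare $I_H$ with other indices by simulation. Stability estimates for general transport problems are available (Eckstein and Nutz, 2022; Duan et al., 2026), but they are not designed for reciprocal matrices.

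In this paper we use reciprocity to obtain sharp results. Theorem 1 replaces the equivalences of Brunelli and Lorenzini with optimal two-sided inequalities. Theorem 2 determines exactly which values of $I_H$ guarantee that the worst triad is bounded. We also close the gap between the known eigenvalue estimates, show that one row of the scaling suffices to test consistency, and prove that the Sinkhorn priority vector is efficient.

Sections 2 and 3 recall the necessary background. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. The proofs are collected in the Appendix.

## 2. Pairwise comparisons

Throughout, $n\ge3$, logarithms are natural, and $0\log0=0$. A *pairwise comparison matrix* is a positive matrix $\mathbf A=(a_{ij})_{n\times n}$ with $a_{ij}a_{ji}=1$ for all $i,j$. We write $\mathcal A_n$ for the set of these matrices. The matrix is *consistent* if every triad product $a_{ij}a_{jk}a_{ki}$ equals one. Two matrices are *equivalent* if one is obtained from the other by relabeling the alternatives and applying a positive diagonal similarity $\mathbf A\mapsto\mathbf{DAD}^{-1}$.

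### 2.1 Priority vector

We measure the fit of a positive vector $\mathbf v$ by its largest multiplicative error,
$$E(\mathbf v)=\max_{i,j}\,a_{ij}\frac{v_j}{v_i}\ \ge 1 .$$
The vector is *compatible* with $\mathbf A$, that is, $a_{ij}=v_i/v_j$ for all $i,j$, exactly when $E(\mathbf v)=1$. The number $E(\mathbf v)-1$ is the global ranking discrepancy of Kułakowski (2015). The classical choices of $\mathbf v$ are the Perron eigenvector and the geometric mean vector $g_i=(\prod_k a_{ik})^{1/n}$.

### 2.2 Consistency

Our reference measure of inconsistency is
$$\tau=\tau(\mathbf A)=\max_{i,j,k}a_{ij}a_{jk}a_{ki}\ \ge1 .$$
Koczkodaj's index (Duszak and Koczkodaj, 1994) is $K=1-1/\tau$. We abbreviate
$$L=\log\tau,\qquad \rho=\tau^{1/3},\qquad c=1+\rho+\rho^{-1}.$$

Saaty's index is $CI=(\lambda_{\max}-n)/(n-1)$, where $\lambda_{\max}$ is the Perron eigenvalue. Kułakowski (2015) proved that $\lambda_{\max}\le1+(n-1)\tau$. The best estimates that we can extract from the literature are
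$$n+\frac{3(c-3)}{n}\ \le\ \lambda_{\max}\ \le\ 1+(n-1)\cosh\frac{(n-2)L}{n}. \tag{1}$$
The lower bound appears in the proof of Theorem 1 of Koczkodaj and Szwarc (2014). The upper bound is the inequality of Aupetit and Genest (1993) applied to $(a_{ij}g_j/g_i)$, whose entries are at most $\tau^{(n-2)/n}$.

## 3. Optimal transport theory

By the theorem of Sinkhorn (1964), every positive square matrix $\mathbf A$ has a unique doubly stochastic scaling
$$\mathbf S=\mathbf S(\mathbf A)=\mathbf D_1\mathbf A\mathbf D_2,$$
called its *core*. The positive diagonal factors $\mathbf D_1=\operatorname{diag}(\mathbf d^{(1)})$ and $\mathbf D_2=\operatorname{diag}(\mathbf d^{(2)})$ are unique up to reciprocal scalar multiples.

Let $H(\mathbf X)=-\sum_{i,j}x_{ij}\log x_{ij}$ and $KL(\mathbf X\|\mathbf Y)=\sum_{i,j}x_{ij}\log(x_{ij}/y_{ij})$. For matrices of equal total mass, $KL\ge0$, with equality only if $\mathbf X=\mathbf Y$. The entropy-regularized transport problem with costs $-\log a_{ij}$ asks for the doubly stochastic $\mathbf X$ that maximizes
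$$F_{\mathbf A}(\mathbf X)=\sum_{i,j}x_{ij}\log a_{ij}+H(\mathbf X).$$
For $\mathbf A\in\mathcal A_n$, define
$$\mu(\mathbf A)=\det(\mathbf D_1\mathbf D_2)^{-1/n}=\Big(\prod_i s_{ii}\Big)^{-1/n}.$$
Substituting $a_{ij}=s_{ij}/(d^{(1)}_id^{(2)}_j)$ gives the standard identity
$$F_{\mathbf A}(\mathbf X)=n\log\mu(\mathbf A)-KL(\mathbf X\|\mathbf S) \tag{2}$$
for every doubly stochastic $\mathbf X$. Thus $\mathbf S$ is the unique optimal plan and $n\log\mu(\mathbf A)$ is the optimal value.

Brunelli and Lorenzini (2026) introduced the priority vector and the inconsistency index
$$w_i=\sqrt{d^{(2)}_i/d^{(1)}_i},\qquad I_H(\mathbf A)=1-\frac{H(\mathbf S)}{n\log n}.$$
Their main result is the following, where $1/\mathbf d^{(1)}$ is the componentwise inverse.

**Proposition 1** (Brunelli and Lorenzini, 2026, Proposition 1). *For $\mathbf A\in\mathcal A_n$, these statements are equivalent: $\mathbf A$ is consistent; $s_{ij}=1/n$ for all $i,j$; $E(\mathbf d^{(2)})=1$; $E(1/\mathbf d^{(1)})=1$.*

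We will also use property P3 from their Proposition 4: raising all entries of $\mathbf A$ to a common power $b\ge1$ does not decrease $I_H$.

## 4. Bridging the two theories beyond consistency

Three matrices in $\mathcal A_n$, each with largest triad product $\tau$, play an extremal role. In the descriptions below, entries not determined by reciprocity equal one.

- $\mathbf C_n(\tau)$ has $a_{12}=a_{23}=a_{31}=\rho$.
- $\mathbf T_n(\tau)$ has $a_{ij}=\tau$ for all $i<j$. Koczkodaj and Szwarc (2014) studied it as an example and computed its Perron eigenvalue.
- $\mathbf B_n(\tau)$ has $a_{jk}=\tau$ for $j\in U$ and $k\in V$, where $U,V$ partition $\{2,\dots,n\}$ and have sizes $\lfloor (n-1)/2\rfloor$ and $\lceil (n-1)/2\rceil$.

Let $r$ be the unique positive solution of $(n-3)r^2+(6-n)r=c$, and put
$$\mu_n^-(\tau)=\frac{c+(n-3)r}{r^{2(n-3)/n}},\qquad \Lambda_n(\tau)=1+\sum_{h=1}^{n-1}\tau^{1-2h/n}.$$

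**Theorem 1.** *Let $\mathbf A\in\mathcal A_n$ and $\tau=\tau(\mathbf A)$.*

*(a) The core satisfies*
$$\tanh\frac{\log\tau}{3}\ \le\ \max_{i,j}|ns_{ij}-1|\ \le\ \frac{\tau^2-1}{2\log\tau}-1,$$
*where the right-hand side is read as $0$ when $\tau=1$.*

*(b) Each of the vectors $\mathbf v=\mathbf d^{(2)},\ 1/\mathbf d^{(1)},\ \mathbf w$ satisfies*
$$\tau^{1/3}\le E(\mathbf v)\le\tau .$$

*(c) The determinant of the scaling satisfies*
$$\mu_n^-(\tau)\ \le\ \det(\mathbf D_1\mathbf D_2)^{-1/n}\ \le\ \Lambda_n(\tau).$$
*Equality holds on the left if and only if $\mathbf A$ is equivalent to $\mathbf C_n(\tau)$, and on the right if and only if $\mathbf A$ is equivalent to $\mathbf T_n(\tau)$.*

*For every $\tau>1$, the bounds in (a) and (b) are the exact infima and suprema over matrices of all orders with that value of $\tau$.*

Proposition 1 is the qualitative content of (a) and (b). At $\tau=1$ the upper bounds force its three equalities, and for $\tau>1$ the lower bounds exclude each of them. The upper bound in (b) is the analogue of a bound of Kułakowski (2015, Lemma 1) for the Perron vector, and its proof uses the same averaging idea.

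### 4.1 Consistency

The proof of part (c) also settles the relation between the indices of Saaty and Koczkodaj in every order.

**Proposition 2.** *As $\mathbf A$ ranges over the matrices in $\mathcal A_n$ with $\tau(\mathbf A)=\tau$, the eigenvalue $\lambda_{\max}$ takes exactly the values in $[\lambda_n^-(\tau),\Lambda_n(\tau)]$, where*
$$\lambda_n^-(\tau)=\frac{c+n-3+\sqrt{(c-n+3)^2+12(n-3)}}{2}.$$

In particular, for fixed $n$, a bound on $CI$ always gives a bound on $\tau$, and conversely. The entropy-based index behaves differently. Put $\varphi(x)=x\log x-(x-1)\log(x-1)$ and
$$\theta_n=1-\frac{(n-2)\log(n-2)+\varphi\big(\lfloor\frac{n-1}{2}\rfloor\big)+\varphi\big(\lceil\frac{n-1}{2}\rceil\big)}{n\log n}.$$
Let $I_n^-(\tau)$ and $I_n^+(\tau)$ be the infimum and supremum of $I_H$ over the matrices in $\mathcal A_n$ with $\tau(\mathbf A)=\tau$.

**Theorem 2.** *Let $n\ge3$.*

*(a) For $\beta\ge0$, the function $\tau$, or equivalently $CI$, is bounded on $\{\mathbf A\in\mathcal A_n: I_H(\mathbf A)\le\beta\}$ if and only if $\beta<\theta_n$. In fact, $I_H(\mathbf B_n(\tau))<\theta_n$ for every $\tau\ge1$. Moreover, $\theta_n\,n\log n\to\log4$ as $n\to\infty$.*

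*(b) For every $\tau>1$, with $\xi=(\rho-\rho^{-1})L/n$,*
$$\frac1{12}\,\frac{\min\{1,\xi\}}{n\log n}\ \le\ I_n^-(\tau)\ \le\ 4\,\frac{\min\{1,\xi\}}{n\log n}.$$

*(c) For every $\tau>1$, with $\zeta=L\tanh L/\log n$,*
$$\frac1{200}\min\{1,\zeta\}\ \le\ I_n^+(\tau)\ \le\ \min\{1,\zeta\}.$$
*There is no constant $\kappa<1$ such that $I_H\le\kappa\zeta$ for all matrices of all orders.*

### 4.2 Priority vectors

The compatibility conditions of Proposition 1 involve every entry of $\mathbf A$. One-sided inequalities for a single alternative already suffice.

**Proposition 3.** *Every $\mathbf A\in\mathcal A_n$ satisfies $\operatorname{tr}\mathbf S\le1$. Each of the following is equivalent to consistency:*

1. *$\operatorname{tr}\mathbf S=1$;*
2. *for some $i$, $a_{ij}\ge d^{(2)}_i/d^{(2)}_j$ for all $j$;*
3. *for some $j$, $a_{ij}\ge d^{(1)}_j/d^{(1)}_i$ for all $i$.*

*In particular, if one row or one column of $\mathbf S$ is uniform, then $\mathbf A$ is consistent.*

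A positive vector $\mathbf w$ is *efficient* if no positive $\mathbf v$ satisfies $|a_{ij}-v_i/v_j|\le|a_{ij}-w_i/w_j|$ for all $i,j$ with at least one strict inequality (Blanquero et al., 2006). Brunelli and Lorenzini (2026) left properties of this kind to future research.

**Proposition 4.** *The Sinkhorn priority vector $\mathbf w$ is efficient for every $\mathbf A\in\mathcal A_n$.*

### 4.3 Interpretation of the bounds

Theorem 1 shows that the entries of the core detect a bad triad in every order. Their entropy may fail to do so. As $\tau$ grows, the optimal plan for $\mathbf B_n(\tau)$ sends almost all the mass of alternative 1 to $U$, and supplies that alternative almost entirely from $V$. Row 1 and column 1 then lose about $\log2$ of entropy each, while for large $n$ the remaining entries stay nearly uniform. This accounts for the constant $\log4$ in Theorem 2(a).

## 5. Numerical illustration

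Table 1 evaluates the formulas at $\tau=8$. The improvement over (1) is small at the lower end and substantial at the upper end.

| $n$ | bounds (1) on $\lambda_{\max}$ | exact range of $\lambda_{\max}$ | exact range of $\mu$ |
|---|---|---|---|
| 4 | [4.375, 5.773] | [4.386, 5.182] | [4.364, 5.182] |
| 5 | [5.300, 8.539] | [5.312, 6.945] | [5.289, 6.945] |
| 6 | [6.250, 11.625] | [6.260, 8.750] | [6.240, 8.750] |

*Table 1. Ranges for $\tau=8$.*

Table 2 shows how quickly the entropy threshold decreases.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $\theta_n$ | 1 | 0.5 | 0.2459 | 0.1776 | 0.1288 | 0.1038 | 0.0837 |

*Table 2. The threshold of Theorem 2(a).*

**Example 1.** Brunelli and Lorenzini (2026, Example 4) give two matrices of order five that $CI$ and $I_H$ rank in opposite ways. The second has a triad product of $648$, yet they report $I_H=0.2366$. Its alternatives fall into the groups $\{4\}$, $\{1,3\}$ and $\{2,5\}$, with indifference inside the groups and strong cyclic preferences between them. This is the pattern of $\mathbf B_5(\tau)$, whose index stays below $\theta_5\approx0.2459$ however large $\tau$ is.

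## 6. Discussion and conclusions

The Sinkhorn characterization of consistency is the limiting case of sharp inequalities that hold for all pairwise comparison matrices. They give error guarantees for the Sinkhorn priority vectors that do not depend on the number of alternatives. They also constrain the use of the entropy-based index: an acceptance rule $I_H\le\beta$ limits the worst triad only if $\beta<\theta_n$, so no positive cutoff does so in all orders.

Two questions remain open. The bounds in Theorem 1(a) and (b) are optimal over all orders together, and we have not determined the extremes for each fixed $n$. The functions $I_n^\pm$ are determined here up to absolute constants, which we have not tried to optimize.

## Appendix A. Proofs

We begin with a normal form for the core. Put
$$p_i=\sqrt{s_{ii}},\qquad P=\sum_ip_i,\qquad y_{ij}=\log(a_{ij}w_j/w_i).$$
Since $a_{ii}=1$, we have $d^{(1)}_i=p_i/w_i$ and $d^{(2)}_i=p_iw_i$. Hence
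$$s_{ij}=p_ip_je^{y_{ij}},\qquad y_{ji}=-y_{ij},\qquad y_{ij}+y_{jk}+y_{ki}=\log(a_{ij}a_{jk}a_{ki}). \tag{3}$$
In particular $s_{ij}s_{ji}=s_{ii}s_{jj}$. Also, $\mathbf S$ determines $(y_{ij})$, and hence determines $\mathbf A$ up to diagonal similarity.

Averaging the $i$th row sum and the $i$th column sum of $\mathbf S$ gives
$$p_i\sum_jp_j\cosh y_{ij}=1,\qquad \delta_i:=1-p_iP=\frac12\sum_j\big(\sqrt{s_{ij}}-\sqrt{s_{ji}}\big)^2\ge0. \tag{4}$$
Summing $p_iP\le1$ over $i$ and using the arithmetic–geometric mean inequality, we get
$$p_i\le 1/P,\qquad n^2/\mu\le P^2\le n,\qquad \mu\ge n. \tag{5}$$

We also need two families of circulant matrices. The core of a circulant matrix is the matrix itself divided by its row sum. We call $h=(j-i)\bmod n$ the *offset* of the entry $(i,j)$.

- $\mathbf Z_n(\tau)$ has the entry $\tau^{1-2h/n}$ at offset $h=1,\dots,n-1$. It equals $\mathbf D\mathbf T_n(\tau)\mathbf D^{-1}$ for $\mathbf D=\operatorname{diag}(\tau^{2i/n})$, and its row sum is $\Lambda_n(\tau)$.
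- $\mathbf R_{n,k}$, for $1\le k\le(n-1)/2$, has $\rho$ at offsets $1,\dots,k$, has $\rho^{-1}$ at offsets $n-k,\dots,n-1$, and has ones elsewhere. These matrices appear in Čerňanová and Koczkodaj (2017). Their triad products are at most $\rho^3=\tau$.

### Proof of Theorem 1

We prove (b), (c) and (a) in this order, and then the optimality of (a) and (b).

*Part (b).* The column and row sums of $\mathbf S$ give $\sum_kd^{(1)}_ka_{ki}=1/d^{(2)}_i$ and $\sum_ka_{jk}d^{(2)}_k=1/d^{(1)}_j$. By reciprocity,
$$a_{ij}\frac{d^{(2)}_j}{d^{(2)}_i}=\sum_ks_{kj}\,a_{ij}a_{jk}a_{ki},\qquad a_{ij}\frac{d^{(1)}_i}{d^{(1)}_j}=\sum_ks_{ik}\,a_{ij}a_{jk}a_{ki}. \tag{6}$$
Both right-hand sides are averages of triad products, so they are at most $\tau$. The same holds for their geometric mean $a_{ij}w_j/w_i$. This proves the upper bounds and shows that $|y_{ij}|\le L$.

For any positive $\mathbf v$, the three errors $a_{ij}v_j/v_i$ around a worst triad have product $\tau$. Hence $E(\mathbf v)\ge\rho$.

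*Part (c), upper bound.* The inequality $\mu\le\lambda_{\max}$ goes back to Friedland and Karlin (1975), and we include a short proof. Let $\mathbf v$ be the Perron vector and let $\mathbf Q$ be the row stochastic matrix with entries $a_{ij}v_j/(\lambda_{\max}v_i)$. Then
$$n\log\mu=F_{\mathbf A}(\mathbf S)=n\log\lambda_{\max}-KL(\mathbf S\|\mathbf Q)\le n\log\lambda_{\max}.$$

Next we show that $\lambda_{\max}\le\Lambda_n(\tau)$. We use the counting argument behind the inequalities of Landau (1953) and Moon (1963) for tournament scores. Fix $i$ and set
$$t_{jk}=\log(a_{ij}a_{jk}a_{ki}),\qquad z_j=\log(a_{ij}g_j/g_i)=\frac1n\sum_kt_{jk}.$$
The matrix $(t_{jk})$ is skew-symmetric, vanishes in row and column $i$, and has entries at most $L$. Let $J$ be a set of $m$ indices different from $i$. The terms with $j,k\in J$ cancel, so
$$\sum_{j\in J}z_j=\frac1n\sum_{j\in J}\ \sum_{k\notin J\cup\{i\}}t_{jk}\ \le\ \frac{m(n-1-m)}{n}L=\sum_{h=1}^m\Big(1-\frac{2h}{n}\Big)L. \tag{7}$$
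For $m=n-1$ both sides vanish. Thus $(z_j)_{j\ne i}$ is majorized by $((1-2h/n)L)_{h=1}^{n-1}$.

Karamata's inequality says that majorization increases the sum of a strictly convex function, and does so strictly unless the two vectors are rearrangements of each other (Marshall et al., 2011). Since $z_i=0$, it gives $\sum_je^{z_j}\le\Lambda_n(\tau)$. Every row sum of $(a_{ij}g_j/g_i)$ is therefore at most $\Lambda_n(\tau)$. This matrix is similar to $\mathbf A$, and its Perron eigenvalue is an average of its row sums with positive weights, given by its left Perron vector. Hence
$$\mu\le\lambda_{\max}\le\Lambda_n(\tau). \tag{8}$$
Both inequalities are equalities for $\mathbf Z_n(\tau)$, and so for every matrix equivalent to $\mathbf T_n(\tau)$.

Conversely, suppose that $\mu=\Lambda_n(\tau)$. Then all the row sums equal $\Lambda_n(\tau)$. Take $i=1$ and relabel so that $z_2\ge\dots\ge z_n$. By the equality case of Karamata's inequality, (7) is an equality for every $J=\{2,\dots,m+1\}$. Hence $t_{jk}=L$ whenever $2\le j<k$. The matrix $(a_{1j}a_{jk}a_{k1})_{j,k}$, which is diagonally similar to $\mathbf A$, thus coincides with the one formed in the same way from $\mathbf T_n(\tau)$.

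*Part (c), lower bound.* We first compute the core of $\mathbf C=\mathbf C_n(\tau)$. Let $p^2=1/(c+(n-3)r)$ and $\mathbf D=p\operatorname{diag}(1,1,1,r,\dots,r)$. The first three row and column sums of $\mathbf{DCD}$ equal $p^2(c+(n-3)r)=1$. The others equal $p^2r(3+(n-3)r)$, which is $1$ by the equation defining $r$. So $\mathbf S(\mathbf C)=\mathbf{DCD}$ and $\mu(\mathbf C)=\mu_n^-(\tau)$.

Now relabel $\mathbf A$ so that $a_{12}a_{23}a_{31}=\tau$. Let $G$ be the group generated by the cycle $(1\,2\,3)$ and the permutations of $\{4,\dots,n\}$. For $\pi\in G$ put $\mathbf A^\pi=(a_{\pi(i)\pi(j)})$, and let $\bar{\mathbf A}$ be the entrywise geometric mean of these matrices. It is reciprocal and $G$-invariant. Consequently:

- $\bar a_{12}=\bar a_{23}=\bar a_{31}=\rho$;
- $\bar a_{ij}=1$ for $i,j>3$;
- $\bar a_{ij}$ is constant for $i\le3<j$.

A diagonal similarity removes the last constant, so $\bar{\mathbf A}$ is equivalent to $\mathbf C$.

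Write $\bar{\mathbf S}=\mathbf S(\bar{\mathbf A})$. Since $\mu(\mathbf A^\pi)=\mu(\mathbf A)$, identity (2) gives
$$n\log\mu_n^-(\tau)=F_{\bar{\mathbf A}}(\bar{\mathbf S})=\frac1{|G|}\sum_{\pi\in G}F_{\mathbf A^\pi}(\bar{\mathbf S})=n\log\mu(\mathbf A)-\frac1{|G|}\sum_{\pi\in G}KL\big(\bar{\mathbf S}\,\|\,\mathbf S(\mathbf A^\pi)\big).$$
Hence $\mu(\mathbf A)\ge\mu_n^-(\tau)$. Equality forces $\mathbf S(\mathbf A)=\bar{\mathbf S}$, and then $\mathbf A$ is diagonally similar to $\bar{\mathbf A}$ by (3).

*Part (a).* Pairing the offsets $h$ and $n-h$ gives $\Lambda_n(\tau)=1+\sum_{h=1}^{n-1}\cosh((1-2h/n)L)$. By convexity, the $h$th term is at most the mean of $\cosh(Lx)$ over the interval of length $2/n$ centered at $1-2h/n$. These intervals cover $[-1,1]$ except for a set of length $2/n$, on which $\cosh(Lx)\ge1$. Therefore
$$\frac{\Lambda_n(\tau)}n\le\frac12\int_{-1}^1\cosh(Lx)\,dx=\frac{\sinh L}{L},\qquad \lim_{n\to\infty}\frac{\Lambda_n(\tau)}n=\frac{\sinh L}L, \tag{9}$$
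the limit being that of Riemann sums. The quotient is read as $1$ when $L=0$.

By (3), (5), (8) and (9),
$$ns_{ij}\le\frac{n\tau}{P^2}\le\frac{\tau\mu}{n}\le\tau\,\frac{\sinh L}{L}=\frac{\tau^2-1}{2\log\tau}. \tag{10}$$
In the other direction, (4) and (5) give $1\le p_i\sqrt n\cosh L$. Hence
$$ns_{ij}\ge e^{-L}(1-\tanh^2L)\ge e^{-L}-L^2\ge2-e^L,$$
where the last step uses $2\cosh L\ge2+L^2$. So $1-ns_{ij}\le\tau-1\le\tau\sinh(L)/L-1$, and the upper bound follows.

For the lower bound, let $\varepsilon=\max_{i,j}|ns_{ij}-1|$. We may assume $\varepsilon<1$. By (b), some $y_{ij}$ is at least $L/3$. Then $e^{2L/3}\le s_{ij}/s_{ji}\le(1+\varepsilon)/(1-\varepsilon)$, which means that $\varepsilon\ge\tanh(L/3)$.

*Optimality of the lower bounds.* Take $\mathbf R_{n,k}$ with $n=2k+1$. A triad with offsets $1,k,k$ has product $\tau$. All three vectors in (b) are constant, so $E=\rho$ for each of them. The row sum is $1+(n-1)\cosh(L/3)$. Hence, as $n\to\infty$, the three values of $ns_{ij}$ tend to $1\pm\tanh(L/3)$ and to $1/\cosh(L/3)$, which lies between the first two.

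*Optimality of the upper bounds.* Let $n=m+2$. Place $\mathbf Z_m(\tau)$ on the indices $3,\dots,n$, set $a_{12}=\tau$ and $a_{21}=1/\tau$, and let all other entries be one. A triad of distinct indices has product $\tau^{\pm1}$ if it contains both or neither of $1,2$. Otherwise its product is an entry of $\mathbf Z_m(\tau)$. So $\tau(\mathbf A)=\tau$.

Fix $\tau$ and let $n\to\infty$. By (10), all entries of $\mathbf S$ are $O(1/n)$. Since $a_{12}a_{2k}a_{k1}=\tau$ for all $k\ge3$, both averages in (6) tend to $\tau$ for $(i,j)=(1,2)$. This proves optimality in (b).

The cyclic shift of $3,\dots,n$ preserves $\mathbf A$, and hence preserves $\mathbf S$. Thus $s_{1k}$ and $s_{k2}$, and with them $d^{(2)}_k$ and $d^{(1)}_k$, do not depend on $k\ge3$. The sums of row 1, column 2 and row $k$ show that each of $ms_{1k}$, $ms_{k2}$ and $\Lambda_m(\tau)s_{kk}$ is $1-O(1/n)$. Moreover $s_{12}s_{kk}=\tau s_{1k}s_{k2}$. By (9),
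$$ns_{12}=(1+o(1))\,\tau\,\frac{n\Lambda_m(\tau)}{m^2}\longrightarrow\tau\,\frac{\sinh L}L,$$
which proves optimality in (a). ∎

### Proof of Proposition 2

The upper bound is (8), and $\mathbf T_n(\tau)$ attains it.

For the lower bound we use the log-convexity of the Perron eigenvalue (Kingman, 1961), in the following elementary form. Keep the notation $\mathbf A^\pi,\bar{\mathbf A}$ of the previous proof. Each $\mathbf A^\pi$ is diagonally similar to a matrix whose row sums all equal $\lambda_{\max}(\mathbf A)$. The entrywise geometric mean of these matrices is diagonally similar to $\bar{\mathbf A}$. Its row sums are at most $\lambda_{\max}(\mathbf A)$ by the arithmetic–geometric mean inequality. Hence $\lambda_{\max}(\mathbf C_n(\tau))\le\lambda_{\max}(\mathbf A)$.

For $n=3$ the left-hand side is $c=\lambda_3^-(\tau)$. For $n>3$, the matrix $\mathbf C_n(\tau)$ acts on vectors that are constant on $\{1,2,3\}$ and on $\{4,\dots,n\}$ as
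$$\begin{pmatrix}c&n-3\\3&n-3\end{pmatrix},$$
whose Perron eigenvalue is $\lambda_n^-(\tau)$.

Finally, every entrywise weighted geometric mean of $\mathbf C_n(\tau)$ and $\mathbf T_n(\tau)$ has $a_{12}a_{23}a_{31}=\tau$ and no larger triad product. By continuity, $\lambda_{\max}$ takes all intermediate values along this path. The same holds for $\mu$, which is continuous because $n\log\mu=\max F_{\mathbf A}$. ∎

### Proof of Theorem 2

Write
$$\Delta=I_H\,n\log n=\sum_{i,j}s_{ij}\log(ns_{ij}),\qquad H^*=(1-\theta_n)\,n\log n.$$

*Part (a).* Consider a sequence in $\mathcal A_n$ along which $\tau\to\infty$, and let $\mathbf X$ be any limit point of its cores. We claim that $H(\mathbf X)\le H^*$. By compactness and the continuity of $H$, this gives $\liminf I_H\ge\theta_n$, so $\tau$ is bounded on $\{I_H\le\beta\}$ whenever $\beta<\theta_n$.

By (3),
$$a_{ij}a_{jk}a_{ki}=\frac{s_{ij}s_{jk}s_{ki}}{s_{ii}s_{jj}s_{kk}}\le\big(\min_l s_{ll}\big)^{-3}.$$
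So some diagonal entry of $\mathbf X$ vanishes, say $x_{11}=0$. Then $x_{1j}x_{j1}=x_{11}x_{jj}=0$ for all $j$. We can therefore partition $\{2,\dots,n\}$ into nonempty sets $U'$ and $V'$ such that row 1 is supported on $U'$ and column 1 on $V'$.

The submatrix $\mathbf X'=(x_{jk})_{j,k\ge2}$ has row sums $1-x_{j1}$, column sums $1-x_{1k}$, and total mass $n-2$. Put $\eta(x)=-x\log x$. Subadditivity of entropy, applied to $\mathbf X'/(n-2)$, gives
$$H(\mathbf X')\le\sum_{j\ge2}\eta(1-x_{j1})+\sum_{k\ge2}\eta(1-x_{1k})+(n-2)\log(n-2),$$
with equality if $\mathbf X'$ has rank one.

The function $\psi(x)=\eta(x)+\eta(1-x)$ is concave, and $m\psi(1/m)=\varphi(m)$. Adding the first row and column and applying Jensen's inequality, we obtain
$$\begin{aligned}H(\mathbf X)&\le\sum_{k\in U'}\psi(x_{1k})+\sum_{j\in V'}\psi(x_{j1})+(n-2)\log(n-2)\\&\le\varphi(|U'|)+\varphi(|V'|)+(n-2)\log(n-2)\ \le\ H^*.\end{aligned} \tag{11}$$
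The last step holds because $\varphi$ is concave and $|U'|+|V'|=n-1$. This proves the claim.

For the converse, let $\mathbf A=\mathbf B_n(\tau)$, with its sets $U,V$. Define $\mathbf X^*$ by
$$x^*_{1k}=\frac1{|U|}\ \ (k\in U),\qquad x^*_{j1}=\frac1{|V|}\ \ (j\in V),\qquad x^*_{jk}=\frac{(1-x^*_{j1})(1-x^*_{1k})}{n-2}\ \ (j,k\ge2),$$
with zeros elsewhere in the first row and column. It is doubly stochastic and gives equality throughout (11), so $H(\mathbf X^*)=H^*$.

In any doubly stochastic $\mathbf X$, the mass leaving $U$ equals the mass entering $U$. Hence
$$\sum_{j,k}x_{jk}\log a_{jk}=L\sum_{j\in U,\,k\in V}(x_{jk}-x_{kj})=L\sum_{j\in U}(x_{1j}-x_{j1})\le L,$$
with equality for $\mathbf X^*$. Since $\mathbf S$ is positive and $\mathbf X^*$ is not, (2) yields
$$L+H(\mathbf S)\ge F_{\mathbf A}(\mathbf S)>F_{\mathbf A}(\mathbf X^*)=L+H^*.$$
Thus $I_H(\mathbf B_n(\tau))<\theta_n$ for all $\tau$. The statement about $CI$ follows from Proposition 2.

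Finally,
$$\theta_n\,n\log n=\varphi(n)+\varphi(n-1)-\varphi(|U|)-\varphi(|V|).$$
The difference $\varphi(m)-\log m$ lies in $[0,1]$ and tends to $1$. The quotient $n(n-1)/(|U||V|)$ is at most $6$ and tends to $4$. This gives the stated limit, and also
$$\theta_n\,n\log n\le2+\log6<4. \tag{12}$$

*Part (b).* Let $W=\sum_{i,j}s_{ij}\log a_{ij}$. Since $\mathbf S$ is doubly stochastic, $W=\sum_{i,j}s_{ij}y_{ij}$. By (2), (3) and (5),
$$\Delta\ \le\ \Delta+n\log(\mu/n)=W=\sum_{i,j}p_ip_j\,y_{ij}\sinh y_{ij}. \tag{13}$$

For $\mathbf C_n(\tau)$ we have $c\ge3$, hence $r\ge1$ and $p^2\le1/n$. Therefore $\Delta\le W=3p^2(\rho-\rho^{-1})\log\rho\le\xi$. For $\mathbf B_n(\tau)$ we have $\Delta<4$ by (a) and (12). These two matrices give the upper bound.

For the lower bound we may assume $\Delta\le1/4$. Put $q_{ij}=(\sqrt{s_{ij}}-n^{-1/2})^2$. The inequality $x\log(x/z)-x+z\ge(\sqrt x-\sqrt z)^2$ gives $\sum_{i,j}q_{ij}\le\Delta$. By (4), $\delta_i\le\sum_{j\ne i}(q_{ij}+q_{ji})$, so
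$$\delta_i\le\Delta,\qquad\sum_i\delta_i\le2\Delta,\qquad p_i=\frac{1-\delta_i}{P}\ge\frac{1-\delta_i}{\sqrt n}.$$
It follows that
$$W=\Delta-\sum_i\log(np_i^2)\le\Delta-2\sum_i\log(1-\delta_i)\le\Delta+\frac{4\Delta}{1-\Delta}\le\frac{5\Delta}{1-\Delta}.$$

On the other hand, $y\sinh y$ is nonnegative, even and convex. Keep in (13) only the six terms of a worst triad, as Koczkodaj and Szwarc (2014) do for the eigenvalue. The three values of $y$ around that triad sum to $L$, so Jensen's inequality gives
$$W\ge\frac{(1-\Delta)^2}{n}\cdot6\cdot\frac L3\sinh\frac L3=(1-\Delta)^2\xi.$$
Hence $\Delta\ge(1-\Delta)^3\xi/5\ge27\xi/320\ge\xi/12$.

*Part (c).* Since $|y_{ij}|\le L$, relations (13) and (4) give
$$\Delta\le L\tanh L\sum_{i,j}p_ip_j\cosh y_{ij}=nL\tanh L.$$
Together with $I_H\le1$, this is the upper bound.

For the lower bound we use $\mathbf R_{n,k}$. Its core is not uniform, so its largest triad product lies in $(1,\tau]$. An entrywise power $b\ge1$ makes that product equal to $\tau$, and by P3 this does not decrease $I_H$. It thus suffices to find $k$ with
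$$\Delta(\mathbf R_{n,k})/n\ge\min\{\log n,\,L\tanh L\}/200.$$
Here $\Delta/n$ is the Kullback–Leibler divergence of one row of the core from the uniform distribution. Let $M=\min\{\rho,n\}$.

If $M\ge64$, take $k=\lceil n/\rho\rceil$, so that $k\le2n/M\le(n-1)/2$. The $k$ largest entries of a row carry mass at least $k\rho/(k\rho+n)\ge1/2$. The log-sum inequality, applied to these entries and to the rest, gives
$$\frac\Delta n\ge\frac12\log\frac nk-\log2\ge\frac12\log M-\frac32\log2\ge\frac14\log M\ge\frac1{12}\min\{L,\log n\}.$$

If $M<64$, take $k=\lfloor(n-1)/2\rfloor\ge n/4$. The row sum of $\mathbf R_{n,k}$ is at most $n\cosh(L/3)$. So the $\ell^1$ distance of a row of the core from the uniform distribution is at least
$$\frac{k(\rho-\rho^{-1})}{n\cosh(L/3)}\ge\frac12\tanh\frac L3 .$$
By Pinsker's inequality, the divergence is at least half the squared $\ell^1$ distance, so $\Delta/n\ge\tanh^2(L/3)/8$. For $L\le3$ we have $\tanh(L/3)\ge L/4$, and this is at least $L^2/128\ge L\tanh L/128$. For $L>3$ it is at least $9/128$, while $\min\{\log n,L\}\le3\log64<13$. The required inequality holds in every case.

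It remains to exclude $\kappa<1$. Fix an integer $k\ge2$, let $n\ge3k$, and put
$$L=\frac{k+1}{k-1}\log n,\qquad f(h)=L\max\{1-h/k,\,0\}.$$
Consider the reciprocal circulant matrix with entry $\exp(f(h)-f(n-h))$ at offset $h=1,\dots,n-1$. Three distinct indices cut the cycle into gaps $h_1,h_2,h_3$, of which the largest, say $h_3$, is at least $k$. The logarithm of their triad product is therefore $\pm(f(h_1)+f(h_2)-f(h_1+h_2))$. The expression in parentheses lies in $[0,L]$, because $f$ is nonnegative and nonincreasing and $L-f$ is subadditive. It equals $L$ when $h_1=h_2=1$. So $\tau=e^L$.

In each row the largest entry is $n^{1+1/k}$. There are $k-2$ further entries above one, each at most $e^{-L/k}$ times the largest. As $n\to\infty$, each row of the core thus puts mass $1-o(1)$ on a single entry and has entropy $o(\log n)$. Hence $I_H\to1$, while $\zeta\to(k+1)/(k-1)$. Since $k$ is arbitrary, no $\kappa<1$ is admissible. ∎

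### Proof of Proposition 3

By (4),
$$\operatorname{tr}\mathbf S=\sum_ip_i\,\frac{1-\delta_i}{P}=1-\frac1P\sum_ip_i\delta_i\le1.$$
Equality holds exactly when all $\delta_i$ vanish, that is, when $\mathbf S$ is symmetric. In that case all $y_{ij}$ vanish and $\mathbf A$ is consistent.

Condition 2 says that $s_{ij}\ge s_{ii}$ for all $j$. Then $s_{ji}=s_{ii}s_{jj}/s_{ij}\le s_{jj}$, and summing over $j$ gives $1\le\operatorname{tr}\mathbf S$. Condition 3 says that $s_{ij}\ge s_{jj}$ for all $i$, and the same argument applies with rows and columns exchanged. Conversely, a consistent matrix satisfies all three conditions by Proposition 1. ∎

### Proof of Proposition 4

We use the cut argument that underlies the connectivity criterion of Blanquero et al. (2006). Suppose that $\mathbf v$ dominates $\mathbf w$ in the sense of the definition. Then $\mathbf v$ is not proportional to $\mathbf w$, so the set $J$ of indices maximizing $v_i/w_i$ is a nonempty proper subset.

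For $i\in J$ and $j\notin J$ we have $v_i/v_j>w_i/w_j$. Domination then requires $a_{ij}>w_i/w_j$, and (3) gives $s_{ij}>s_{ji}$. More mass thus leaves $J$ than enters it, which is impossible for a doubly stochastic matrix. ∎

## References

Aupetit, B., Genest, C. (1993). On some useful properties of the Perron eigenvalue of a positive reciprocal matrix in the context of the analytic hierarchy process. *European Journal of Operational Research* 70, 263–268.

Blanquero, R., Carrizosa, E., Conde, E. (2006). Inferring efficient weights from pairwise comparison matrices. *Mathematical Methods of Operations Research* 64, 271–284.

Bozóki, S., Rapcsák, T. (2008). On Saaty's and Koczkodaj's inconsistencies of pairwise comparison matrices. *Journal of Global Optimization* 42, 157–175.

Brunelli, M., Lorenzini, S. (2026). Pairwise comparisons meet optimal transport theory. arXiv:2609.19841.

Čerňanová, V., Koczkodaj, W. W. (2017). Special cases of pairwise comparisons matrices represented by Toeplitz matrices. arXiv:1703.03669.

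Duan, D., Lyu, H., Powell, W. (2026). Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461.

Duszak, Z., Koczkodaj, W. W. (1994). Generalization of a new definition of consistency for pairwise comparisons. *Information Processing Letters* 52, 273–276.

Eckstein, S., Nutz, M. (2022). Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM Journal on Mathematical Analysis* 54, 5922–5948.

Friedland, S., Karlin, S. (1975). Some inequalities for the spectral radius of non-negative matrices and applications. *Duke Mathematical Journal* 42, 459–490.

Kingman, J. F. C. (1961). A convexity property of positive matrices. *Quarterly Journal of Mathematics* 12, 283–284.

Koczkodaj, W. W., Szwarc, R. (2014). On axiomatization of inconsistency indicators for pairwise comparisons. *Fundamenta Informaticae* 132, 485–500.

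Kułakowski, K. (2015). On the properties of the priority deriving procedure in the pairwise comparisons method. *Fundamenta Informaticae* 139, 403–419. Cited from arXiv:1401.8219.

Landau, H. G. (1953). On dominance relations and the structure of animal societies III: The condition for a score structure. *Bulletin of Mathematical Biophysics* 15, 143–148.

Marshall, A. W., Olkin, I., Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Moon, J. W. (1963). An extension of Landau's theorem on tournaments. *Pacific Journal of Mathematics* 13, 1343–1345.

Saaty, T. L. (1977). A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology* 15, 234–281.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics* 35, 876–879.
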